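# The Price of Orthogonality in Nonnegative Matrix Factorizations and Tri-Factorizations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonality constraints turn nonnegative matrix factorization (NMF) into a clustering method, at some cost in fit. We determine this cost in the worst case, measuring fit by the part of $\|X\|^2$ explained with $k$ components. Against standard NMF, the uni-orthogonal factorization, the bi-orthogonal tri-factorization $FSG^T$, and the bi-orthogonal factorization with diagonal $S$ all lose a factor $\Theta(k^{2/3})$. The largest possible gain from a full middle factor $S$ lies between $(\frac12-o(1))\sqrt k$ and $\sqrt k$. If $X$ has an exact NMF, each of the three successive restrictions can lose a factor of order $\sqrt k$, yet together they lose at most $8\sqrt k$. Allowing $s$ cluster memberships per row and column gives the ratio $\Theta((k/s)^{2/3})$, while polynomially many extra clusters leave the order unchanged. The upper bounds come from a rounding algorithm, and the lower bounds from explicit binary matrices.

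**Categories and Subject Descriptors:** G.1.3 [Numerical Analysis]: Numerical Linear Algebra; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** orthogonal NMF, tri-factorization, explained energy, min-wise hashing, hypercontractivity

## 1. INTRODUCTION

NMF [11] approximates a data matrix $X\in\mathbb R_+^{p\times n}$ by a product

$$X\approx FG^T,\qquad F\in\mathbb R_+^{p\times k},\quad G\in\mathbb R_+^{n\times k}. \tag{1}$$

Nonnegative orthogonal vectors have disjoint supports, so an orthogonal $G$ clusters the columns of $X$ and an orthogonal $F$ clusters its rows. Ding, Li, Peng and Park [7] remarked that imposing both constraints damages the approximation. As a remedy they proposed the bi-orthogonal tri-factorization

$$X\approx FSG^T,\qquad F,S,G\ge0,\quad F,G\text{ with orthogonal columns}. \tag{2}$$

They also reported that their approximately orthogonal factors usefully place some words in several clusters, and they classified words by their number of peaks.

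This leads to the question studied here. *How much fit does orthogonality cost, and how much of it can the middle factor or a few peaks restore?*

Existing guarantees compare an algorithm with the optimum of the same constrained model. They include the additive approximation scheme of Asteris et al. [3] and the constant-factor algorithms of Charikar and Hu [5]. We compare the optima of different models. A ratio of residuals is uninformative for this purpose, since one model can be exact when the next is not. We therefore use the *explained energy*

$$\mathcal E(Y)=\|X\|^2-\min_{\alpha\ge0}\|X-\alpha Y\|^2=\frac{\langle X,Y\rangle^2}{\|Y\|^2},\qquad Y\ge0, \tag{3}$$

with $\mathcal E(0)=0$. Its supremum is denoted by

- $N_k$ for standard NMF, Eq.(1);
- $U_k$ for uni-orthogonal NMF, Eq.(1) with $G$ orthogonal;
- $T_k$ for the tri-factorization, Eq.(2) with $S$ of size $k\times k$;
- $D_k$ for Eq.(2) with $S$ diagonal, which is Eq.(1) with both factors orthogonal.

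As in [5], clusters may be empty. Eliminating the free factor by least squares gives the standard formulas [7, 14]

$$U_k=\max\|XG\|^2,\qquad T_k=\max\|F^TXG\|^2,\qquad D_k=\max\sum_i(f_i^TXg_i)^2. \tag{4}$$

Here $F=(f_1,\dots,f_k)$ and $G=(g_1,\dots,g_k)$ are nonnegative, with orthogonal columns of norm 0 or 1.

Let $\sigma$ be the largest singular value of $X$, and let $\Sigma_k$ be the sum of its $k$ largest squared singular values. The Perron–Frobenius and Eckart–Young theorems give

$$\sigma^2\le D_k\le T_k\le U_k\le N_k\le\Sigma_k\le k\sigma^2. \tag{5}$$

The resulting factor $k$ is the only general bound on these ratios that we know from earlier work. We find the true order for every pair of the four models (Table 1). We call $X$ *exact* if Eq.(1) can hold with equality.

| Ratio | All $X\ge0$ | Exact $X$ |
|---|---|---|
| $N_k/U_k,\ N_k/T_k,\ N_k/D_k$ | $\Theta(k^{2/3})$ | $\Theta(k^{1/2})$ |
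| $U_k/T_k,\ U_k/D_k,\ T_k/D_k$ | $\Theta(k^{1/2})$ | $\Theta(k^{1/2})$ |

**Table 1: Worst-case ratios over nonzero matrices of all sizes.**

Throughout, $X\neq0$, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. Matrix inequalities are entrywise, except for the semidefinite order $\preceq$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $[q]=\{1,\dots,q\}$. Implied constants are absolute.

The middle factor is treated in §2, and the main theorems are stated in §3. The rounding algorithm appears in §4 and is analyzed in §5. In §6 we exchange peaks for clusters, and in §7 we construct the worst-case matrices. §8 treats data with a good low-rank fit. Related work is discussed in §9, and §10 concludes.

## 2. GAIN FROM THE MIDDLE FACTOR

Once one factor is orthogonal, a short argument controls all further loss.

**Proposition 1.** Every $X\ge0$ satisfies $U_k^2\le k\sigma^2D_k$. In particular, $T_k\le U_k\le\sqrt k\,D_k$.

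**Proof.** Let $G$ attain $U_k$ in Eq.(4). Let $b_r$ be the largest entry in row $r$ of $XG$. Form $F$ from $XG$ by keeping one largest entry in each row and setting the others to zero. Both $F$ and $G$ are orthogonal, and $\langle X,FG^T\rangle=\|FG^T\|^2=\|b\|^2$. Hence $\|b\|^2\le D_k$, and

$$U_k=\|XG\|^2\le b^TXG\mathbf 1\le\sqrt{D_k}\,\sigma\sqrt k .$$

The second claim follows from $\sigma^2\le D_k$. □

**Theorem 1.** As $k\to\infty$,

$$\left(\tfrac12-o(1)\right)\sqrt k\ \le\ \sup_X \frac{T_k}{D_k}\ \le\ \sqrt k .$$

The lower bound holds for binary matrices that the tri-factorization fits exactly.

**Proof.** The upper bound is Proposition 1. Let $q$ be the largest prime with $k'=q^2+q+1\le k$, so that $q=(1-o(1))\sqrt k$. Let $X$ be the $k'\times k'$ incidence matrix of the projective plane of order $q$. Taking $S=X$, padded with zeros, gives $T_k=\|X\|^2=k'(q+1)$.

Consider a submatrix with $a$ rows and $b$ columns. The Gram matrix of its rows has diagonal entries at most $b$ and other entries at most 1. The squared spectral norm of the submatrix is therefore at most $a+b$. The blocks in Eq.(4) use disjoint rows and disjoint columns, so $D_k\le2k'$. Thus $T_k/D_k\ge(q+1)/2$. □

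## 3. ORTHOGONAL NMF AND STANDARD NMF

We call a factor *$s$-peak* if each of its rows has at most $s$ nonzero entries. This is a strict version of the notion in [7]. For nonnegative factors, 1-peak means orthogonal.

Let $U_k^s$ be the energy explained by Eq.(1) when $G$ is $s$-peak, and $D_k^s$ the energy when both factors are. Thus $U_k^1=U_k$ and $D_k^1=D_k$. From now on, $s\in[k]$ and

$$\kappa=k/s .$$

**Theorem 2.** Let $X\ge0$.

(a) $N_k\le16\,\kappa^{2/3}D_k^s$.

(b) If $X$ is exact, then $N_k=\|X\|^2\le8\,\kappa^{1/2}D_k^s$.

(c) If a best NMF approximation $Y$ satisfies $\|X-Y\|\le\varepsilon\|Y\|$ with $\varepsilon\le1$, then $N_k\le20\max\{\kappa^{1/2},(\varepsilon\kappa)^{2/3}\}\,D_k^s$.

The proof is in §5. The next theorem shows that (a) and (b) have the right order. It also covers hard clusterings with $\ell>k$ clusters.

**Theorem 3.** Let $\ell$ be an integer with $(9\kappa)^s\le\ell\le(9\kappa)^{2s}$. Let $E$ be any one of $U_k^s,\ D_k^s,\ U_\ell,\ T_\ell$. Then

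$$\sup_{X\ge0}\frac{N_k}{E}=\Theta(\kappa^{2/3}),\qquad \sup_{X\text{ exact}}\frac{N_k}{E}=\Theta(\kappa^{1/2}). \tag{6}$$

Both lower bounds hold for binary matrices, the second for a matrix with at most $k$ rows.

The proof is in §7. As $s$ varies, the stated ranges cover every $\ell$ from $9k$ to $81^k$. In particular, replacing $k$ clusters by any fixed power of $k$ gains only a constant factor in the worst case. To stay within a constant factor of NMF, $2^{\Theta(k)}$ clusters are necessary and sufficient.

**Corollary 1.** The orders in Table 1 are correct.

**Proof.** The first row is Theorem 3 with $s=1$, together with Eq.(5). In the second row, the upper bounds are Proposition 1, and Theorem 1 gives the lower bounds involving $D_k$.

For $U_k/T_k$, let $B$ be the second matrix of Theorem 3, with $s=1$. Since $B^T$ has at most $k$ columns, it is exact and $U_k(B^T)=\|B\|^2$. On the other hand,

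$$T_k(B^T)=T_k(B)\le U_k(B)=O(\|B\|^2/\sqrt k).\qquad\square$$

The losses therefore do not multiply. On exact data, each of the steps $N_k\to U_k\to T_k\to D_k$ can cost order $\sqrt k$, while all three together cost at most $8\sqrt k$.

For uni-orthogonal NMF, the smaller exponent needs much less than exactness. It even holds against the truncated SVD.

**Theorem 4.** If $X\ge0$ and $\Sigma_k\ge\gamma\|X\|^2$ with $\gamma>0$, then

$$N_k\le\Sigma_k\le\max\{4\sqrt k,\ 8/\gamma\}\,U_k .$$

The proof is in §8.

## 4. COMPUTING ORTHOGONAL FACTORS FROM AN NMF

The input is any nonnegative factorization $Y=FG^T$, optimal or not, and a real parameter $h\in[1,\kappa]$. Put $t=\lfloor sh\rfloor$, so that $s\le t\le k$. Whenever $f_i$ or $g_i$ is zero, set both to zero.

**Balance.** Minimize the convex function

$$\phi(x)=\Big\|\sum_ie^{x_i}f_i\Big\|^2+\Big\|\sum_ie^{-x_i}g_i\Big\|^2, \tag{7}$$

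and replace $(f_i,g_i)$ by $(e^{x_i}f_i,e^{-x_i}g_i)$. This leaves $Y$ unchanged.

**Shortlist.** Let $P_r$ be the positions of the $t$ largest entries in row $r$ of $F$. Define $Q_c$ in the same way for row $c$ of $G$. Ties, including ties between zeros, are broken arbitrarily, so every list has exactly $t$ elements.

**Hash.** Draw one uniformly random ordering of $[k]$. In row $r$ of $F$, keep only the entries at the $s$ earliest positions of $P_r$. Treat $G$ likewise, using the lists $Q_c$ and the same ordering. Call the results $\hat F,\hat G$, and put $Z=\hat F\hat G^T$.

**Output.** Return the better of the optimally rescaled $Z$ and a best nonnegative rank-one approximation of $X$.

Both candidates have $s$-peak factors. For $s=1$, they are exactly bi-orthogonal.

## 5. ROUNDING: CORRECTNESS AND UPPER BOUNDS

The entries left off the shortlists are dominated by a single rank-one matrix. Balancing keeps the norm of that matrix small.

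**Proposition 2.** The minimum of Eq.(7) is attained. After balancing, $u=F\mathbf 1$ and $v=G\mathbf 1$ satisfy $\|u\|\|v\|\le k\|Y\|_2$.

**Proof.** By nonnegativity,

$$\phi(x)\ge\sum_i\big(e^{2x_i}\|f_i\|^2+e^{-2x_i}\|g_i\|^2\big).$$

So $\phi$ is coercive in the variables on which it depends, and a minimum exists. After rescaling, the zero-gradient condition reads $f_i^Tu=g_i^Tv$ for every $i$. Call this common value $w_i$, and let $W=\sum_iw_i=\|u\|^2=\|v\|^2$. Then

$$\frac{W^2}{k}\le\sum_iw_i^2=u^TYv\le W\|Y\|_2 .\qquad\square$$

**Proposition 3.** For every $X\ge0$, the random matrix $Z$ of §4 satisfies

$$\langle X,Y\rangle\le2\sqrt{h\,\mathbb E\,\mathcal E(Z)}\;\|Y\|+\frac{2\kappa}{h}\,\sigma\|Y\|_2 . \tag{8}$$

**Proof.** Put $Y'_{rc}=\sum_{i\in P_r\cap Q_c}F_{ri}G_{ci}$. If $i\notin P_r$, then $F_{ri}\le u_r/(t+1)$. If $i\notin Q_c$, then $G_{ci}\le v_c/(t+1)$. Hence

$$Y\le Y'+\frac{2}{t+1}uv^T .$$

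Since $X\ge0$ and $t+1>sh$, Proposition 2 gives

$$\langle X,Y\rangle\le\langle X,Y'\rangle+\frac{2\kappa}{h}\,\sigma\|Y\|_2 . \tag{9}$$

Now fix $i\in P_r\cap Q_c$. Both lists keep $i$ whenever it is among the $s$ earliest elements of $P_r\cup Q_c$. This has probability at least $s/(2t)$. The first list keeps $i$ with probability exactly $s/t$. Therefore

$$\frac{s}{2t}Y'\le\mathbb EZ\le\frac stY .$$

As $0\le Z\le Y$, we have $\mathbb E\|Z\|^2\le\langle\mathbb EZ,Y\rangle\le(s/t)\|Y\|^2$. By Cauchy–Schwarz,

$$\langle X,Y'\rangle\le\frac{2t}{s}\,\mathbb E\big[\sqrt{\mathcal E(Z)}\,\|Z\|\big]\le2\sqrt{\frac ts\,\mathbb E\,\mathcal E(Z)}\;\|Y\| .$$

Substitute this in Eq.(9) and use $t/s\le h$. □

**Proof of Theorem 2.** Write $D=D_k^s$. Both $\mathcal E(Z)$ and $\sigma^2$ are at most $D$.

(a) Take $h=\kappa^{2/3}$ and use $\|Y\|_2\le\|Y\|$. Eq.(8) gives $\langle X,Y\rangle\le4\kappa^{1/3}\sqrt D\,\|Y\|$ for every NMF $Y$.

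(b) Take $Y=X$ and $h=\kappa^{1/2}$. Now $\|Y\|_2=\sigma$, so Eq.(8) gives

$$\|X\|^2\le2\sqrt{hD}\,\|X\|+2hD.$$

Thus $\|X\|^2\le(1+\sqrt3)^2hD\le8hD$.

(c) A best approximation satisfies $\langle X,Y\rangle=\|Y\|^2=N_k$. Also $\|Y\|_2\le\sigma+\varepsilon\|Y\|$. Take $h=\max\{\kappa^{1/2},(\varepsilon\kappa)^{2/3}\}$, so that $\kappa/h\le h$ and $\varepsilon\kappa/h\le\sqrt h$. Eq.(8) gives

$$N_k\le4\sqrt{hDN_k}+2hD.$$

Thus $N_k\le(2+\sqrt6)^2hD\le20hD$. □

The proof of (a) is also a guarantee for the algorithm. With $h=\kappa^{2/3}$, the expected energy of its output is at least $\mathcal E(Y)/(16\kappa^{2/3})$.

## 6. MULTI-PEAK FACTORS AND EXTRA CLUSTERS

Peaks can be exchanged for hard clusters at a constant loss.

**Proposition 4.** If $\ell\ge(9\kappa)^s$, then $U_k^s\le4U_\ell$ and $D_k^s\le16T_\ell$.

**Proof.** In a subspace of dimension at most $s$, take a maximal set of unit vectors at mutual distances greater than 1. Call it a net. By volume comparison, it has at most $3^s$ elements. By maximality, every unit vector of the subspace has inner product at least $1/2$ with some net vector.

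Let $Y=FG^T$ with $\langle X,Y\rangle>0$, where $G$ is $s$-peak and $F$ may have either sign. Choose a net in the span of each set of $s$ columns of $F$. There are at most $3^s\binom ks\le(3e\kappa)^s\le\ell$ net vectors in all.

Column $c$ of $Y$ lies in one of these spans. Let $\bar x_c$ be the projection of column $x_c$ of $X$ onto that span. Choose a net vector $z_c$ there with $z_c^Tx_c\ge\|\bar x_c\|/2$, taking $z_c=0$ if the span is zero. Let $Y'$ have columns $(z_c^Tx_c)z_c$. Then

$$\frac{\langle X,Y'\rangle}{\|Y'\|}\ge\frac12\Big(\sum_c\|\bar x_c\|^2\Big)^{1/2}\ge\frac{\langle X,Y\rangle}{2\|Y\|}. \tag{10}$$

We can write $Y'=FCH^T$, where $C$ is real and $H$ is a real 1-peak matrix with $\ell$ columns of norm 0 or 1. Let $|H|$ be its entrywise absolute value. The left side of Eq.(10) is at most

$$\|XH\|\le\big\|X|H|\big\|\le\sqrt{U_\ell}.$$

This proves the first claim.

If $F$ is also $s$-peak, apply the same step to $X^T$ and $Y'^T=(HC^T)F^T$. At the cost of another factor 2, we obtain a matrix $H'SH^T$, where $S$ is real and $H'$ is of the same kind as $H$. Its normalized inner product with $X$ is at most

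$$\|H'^TXH\|\le\big\||H'|^TX|H|\big\|\le\sqrt{T_\ell}.\qquad\square$$

## 7. WORST-CASE MATRICES: CONSTRUCTION AND LOWER BOUNDS

Fix integers $q\ge8$ and $a\ge1$. The columns of both examples are indexed by $[q]^m$. For $0\le\eta\le1$, define the $q\times q$ matrix

$$K_\eta=\eta I+(1-\eta)J/q .$$

### 7.1 A Bound for Every Clustering

**Proposition 5.** Suppose $X\ge0$ and $X^TX\preceq\lambda K_\eta^{\otimes m}$ with $\eta\le1/(aq)$. Then for every $\ell$,

$$U_\ell\le\lambda\,\ell^{\theta},\qquad\theta=\frac{2}{a\ln q}<1 . \tag{11}$$

**Proof.** Put $\alpha=2/(2-\theta)\in(1,2)$. In this proof, $\mathbb E$ is the uniform average over coordinates, and $|g|_\alpha=(\mathbb Eg^\alpha)^{1/\alpha}$. We claim that every $g\ge0$ satisfies

$$\mathbb E\big[g\cdot K_\eta^{\otimes m}g\big]\le|g|_\alpha^2 . \tag{12}$$

First let $m=1$. Normalize $\mathbb Eg=1$, so that $0\le g\le q$. Taylor's formula gives

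$$\psi(x):=x\ln x-x+1=(x-1)^2\int_0^1\frac{1-z}{1+z(x-1)}\,dz .$$

The integral decreases in $x$. For $0\le x\le q$, it is therefore at least

$$\frac{\psi(q)}{(q-1)^2}\ge\frac{\ln q-1}{q}\ge\frac{\ln q}{2q}.$$

Since $\mathbb E\psi(g)=\mathbb E[g\ln g]$, it follows that

$$\mathbb E[g\cdot K_\eta g]=1+\eta\,\mathbb E(g-1)^2\le1+\theta\,\mathbb E[g\ln g].$$

Jensen's inequality for the probability density $g$ gives $\mathbb Eg^\alpha\ge\exp((\alpha-1)\mathbb E[g\ln g])$. Since $2(\alpha-1)/\alpha=\theta$,

$$|g|_\alpha^2\ge\exp(\theta\,\mathbb E[g\ln g])\ge1+\theta\,\mathbb E[g\ln g].$$

This proves the case $m=1$.

For general $m$, let $\Gamma=K_{\sqrt\eta}$, a nonnegative symmetric square root of $K_\eta$. Eq.(12) says that $|\Gamma^{\otimes m}g|_2\le|g|_\alpha$. Write $g=g(x,y)$ with $x\in[q]$ and $y\in[q]^{m-1}$. Let $\tilde g$ result from applying $\Gamma^{\otimes(m-1)}$ in $y$. The case $m=1$, Minkowski's integral inequality (as $\alpha\le2$), and induction give, in turn,

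$$|\Gamma^{\otimes m}g|_2\le\big|\,|\tilde g|_{\alpha,x}\big|_{2,y}\le\big|\,|\tilde g|_{2,y}\big|_{\alpha,x}\le|g|_\alpha .$$

This proves Eq.(12).

If $g$ is supported on a fraction $\delta$ of the coordinates, Hölder's inequality gives $|g|_\alpha^2\le\delta^{1-\theta}|g|_2^2$. Hence $\|Xg\|^2\le\lambda\delta^{1-\theta}\|g\|^2$. The columns of an orthogonal $G$ have support fractions with $\sum_i\delta_i\le1$. By Eq.(4) and concavity,

$$U_\ell\le\lambda\max\sum_{i=1}^\ell\delta_i^{1-\theta}\le\lambda\ell^\theta .\qquad\square$$

### 7.2 Two Binary Matrices

**Proposition 6.** There are binary matrices $X$ and $B$, each satisfying the hypothesis of Proposition 5 with its own $\lambda$, such that

(a) $N_k(X)\ge\lambda q^2/3$ whenever $k\ge aq^3$;

(b) $B$ has $aq^2$ rows and $\|B\|^2=\lambda q$.

**Proof.** (a) Append $a$ rows of ones to the identity matrix, and take a Kronecker power:

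$$A=\begin{pmatrix}I_q\\ J_{a\times q}\end{pmatrix},\qquad X=A^{\otimes m},\qquad m=aq^2 . \tag{13}$$

Since $A^TA=I+aJ$, we have $X^TX=\lambda K_\eta^{\otimes m}$ with $\eta=1/(1+aq)$ and $\lambda=(1+aq)^m$.

Index the rows by $r\in[q+a]^m$ and the columns by $c\in[q]^m$. Let $w_r$ be the sum of row $r$ of $X$. Let $M_{rc}$ be the number of *matches*, meaning positions $j$ with $r_j=c_j$. Define

$$Y_{rc}=w_rM_{rc}=\sum_{j\in[m]}\sum_{y\in[q]}w_r1[r_j=y]\cdot1[c_j=y].$$

This is an NMF with $mq=aq^3$ components.

The weights $X_{rc}w_r$ on pairs $(r,c)$ are products over the $m$ positions. In one position their total is $q(1+aq)$, of which matches contribute $q$. Under the normalized weights, $M$ is therefore binomial with parameters $(m,\eta)$.

The weights $w_r^2$ on pairs $(r,c)$ are also products. In one position their total is $q^2(1+aq)$, of which matches again contribute $q$. Under these weights, $M$ is binomial with parameters $(m,\eta/q)$.

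Put $\mu=m\eta/q=aq/(1+aq)\ge1/2$. Then

$$\langle X,Y\rangle=q^m\lambda\cdot q\mu,\qquad\|Y\|^2\le q^{2m}\lambda(\mu+\mu^2).$$

Hence $\mathcal E(Y)\ge\lambda q^2\mu/(1+\mu)\ge\lambda q^2/3$.

(b) Take $m=aq$. Index the rows by $(j,y)\in[m]\times[q]$, and put $B_{(j,y),c}=1[c_j=y]$. Let $\Pi_d$ be the orthogonal projection onto the span of the tensor products having $d$ factors orthogonal to $\mathbf 1$ and all other factors equal to $\mathbf 1$. Then

$$K_\eta^{\otimes m}=\sum_{d=0}^m\eta^d\,\Pi_d,\qquad B^TB=\sum_{j=1}^mJ^{\otimes(j-1)}\otimes I\otimes J^{\otimes(m-j)}=q^{m-1}(m\Pi_0+\Pi_1).$$

So the hypothesis holds with $\eta=1/m$ and $\lambda=mq^{m-1}$. Finally, $\|B\|^2=mq^m=\lambda q$. □

**Proof of Theorem 3.** By Proposition 4, each choice of $E$ satisfies

$$D_k^s/16\le E\le4U_\ell .$$

The upper bounds now follow from Theorem 2.

For the lower bounds, the matrix $(1)$ suffices when $\kappa<512$. Otherwise take $a=s$. Use $q=\lfloor\kappa^{1/3}\rfloor$ for the matrix $X$ and $q=\lfloor\kappa^{1/2}\rfloor$ for the matrix $B$. In both cases $q\ge8$ and $9\kappa\le9(q+1)^3\le q^5$. Thus $\ell\le q^{10s}$, and Eq.(11) gives $U_\ell\le e^{20}\lambda$.

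For $X$, we have $aq^3\le k$, so $N_k/E\ge q^2/(12e^{20})$. The matrix $B$ has $aq^2\le k$ rows. It is therefore exact, and $N_k/E\ge q/(4e^{20})$. □

The basic case allows a much better constant. Take $a=9$ and $q=\lfloor(k/9)^{1/3}\rfloor$ in Eq.(13). Then $k^\theta\to e^{2/3}$, and $3(9e)^{2/3}<26$. For all large $k$, we obtain

$$\frac{k^{2/3}}{26}\le\sup_X\frac{N_k}{U_k}\le\sup_X\frac{N_k}{T_k}\le\sup_X\frac{N_k}{D_k}\le16\,k^{2/3}. \tag{14}$$

## 8. UNI-ORTHOGONAL NMF: DATA WITH A GOOD LOW-RANK FIT

Here we build the column clusters from randomly sampled rows of $X$.

**Proof of Theorem 4.** Apply the Perron–Frobenius theorem to each irreducible block of $X^TX$. This gives a strictly positive vector $v$ with $X^TXv\le\sigma^2v$. Put

$$R=\|X\|^2/\sigma^2,\qquad L=\min\{k,\lceil R/2\rceil\}.$$

Let $y_r\in\mathbb R_+^n$ denote row $r$ of $X$. Generate a random vector $z$ as follows. Choose $r$ with probability $\|y_r\|^2/\|X\|^2$, and put $\beta=\|y_r\|^2/(y_r^Tv)$. Draw $\xi$ uniformly from $(0,1)$, and set

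$$z_c=\max\{X_{rc},\beta v_c\}\cdot1[X_{rc}>\xi\beta v_c].$$

Given $r$, coordinate $c$ is nonzero with probability $X_{rc}/\max\{X_{rc},\beta v_c\}$. Hence

$$\mathbb E[z\mid r]=y_r,\qquad\mathbb E[\|z\|^2\mid r]\le\|y_r\|^2+\beta\,y_r^Tv=2\|y_r\|^2 .$$

Averaging over $r$ gives

$$\Pr[z_c\ne0]\le\frac{(X^TXv)_c}{\|X\|^2v_c}\le\frac1R .$$

Draw $L$ independent copies of $z$. Obtain $g_j$ from the $j$-th copy by setting to zero every coordinate in the support of an earlier copy. The vectors $g_j$ have disjoint supports.

A coordinate is removed with probability at most $(L-1)/R\le1/2$, independently of the $j$-th copy. Conditional on that copy using row $r$, we therefore have $\mathbb Eg_j\ge y_r/2$ and $\mathbb E\|g_j\|^2\le2\|y_r\|^2$. Cauchy–Schwarz, convexity of the norm and $X\ge0$ now give, with $0/0=0$,

$$\mathbb E\left[\frac{\|Xg_j\|^2}{\|g_j\|^2}\,\middle|\,r\right]\ge\frac{(\mathbb E[\|Xg_j\|\mid r])^2}{\mathbb E[\|g_j\|^2\mid r]}\ge\frac{\|Xy_r\|^2}{8\|y_r\|^2}.$$

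Average over $r$ and sum over $j$. Since $\|XX^T\|^2$ is the sum of the fourth powers of the singular values,

$$U_k\ge\frac{L\,\|XX^T\|^2}{8\|X\|^2}\ge\frac{L\,\Sigma_k^2}{8k\|X\|^2}. \tag{15}$$

If $L=k$, this gives $U_k\ge\gamma\Sigma_k/8$. Otherwise $L\ge R/2$, and it gives $\Sigma_k^2\le16k\sigma^2U_k\le16kU_k^2$. □

## 9. RELATED FACTORIZATIONS AND METHODS

The three orthogonal models and the idea of multi-peak memberships are taken from [7]. Pompili et al. [14] showed that uni-orthogonal NMF is equivalent to a weighted variant of spherical $k$-means. The quantity $U_k$ is the nonnegative PCA objective used in [3]. Charikar and Hu [5] approximate the optimal residuals of the models behind $U_k$ and $D_k$. Jegelka et al. [10] bound the residual of a co-clustering assembled from one-way clusterings. These results do not bound the loss relative to standard NMF.

Several tools in our proofs are borrowed.

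- The hashing step is Broder's min-wise sketch [4].
- The balancing step is a variational matrix scaling in the style of [12].
- Projective planes are the classical extremal example for the Zarankiewicz problem [15].
- Eq.(12) is a hypercontractive inequality for the $q$-ary noise operator, whose sharp form is known [16]. We included a short proof of the form needed here. Its tensorization and its use on small sets are standard [1, 13].
- The proof in §8 combines length-squared sampling [9], threshold sampling [8] and pivot clustering [2].

Exponential lower bounds on the number of parts in an approximating partition are also known for weak regularity [6], where the error is additive and measured in the cut norm.

## 10. SUMMARY

We determined the worst-case order of every ratio among standard NMF, uni-orthogonal NMF, and the two bi-orthogonal factorizations. Orthogonality costs $\Theta(k^{2/3})$ in general and $\Theta(\sqrt k)$ on exact data. The middle factor can gain order $\sqrt k$ on a given matrix, but it does not improve the worst-case order against NMF. We also found the trade-offs with the number of peaks and the number of clusters.

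The matrices of §7 have size exponential in a power of $k$, and NMF explains only a small fraction of the matrix in Eq.(13). Theorem 4 shows that a poor fit is necessary for uni-orthogonal NMF to lose much more than $\sqrt k$. For the bi-orthogonal models, Theorem 2(c) gives order $\sqrt k$ when the relative NMF error is at most $k^{-1/4}$. When that error is a fixed constant, their exponent lies between $1/2$ and $2/3$, and we have not determined it.
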